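# How far a network can move the edge of neutral evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a well-mixed population of $N$ individuals, a cost $c$ of cooperation escapes selection until it reaches the order $1/N$. We determine how far population structure can move this edge of neutral evolution. We consider the birth–death Moran process on a connected, undirected, unweighted graph, with a constant fitness advantage $c$ for defectors and a random half-and-half initial state. The edge is located by the fixation probability. Its lowest possible position is of order $N^{-2}$, and its highest is of order $(\ln\ln N)^4/(\ln N)^2$. Both statements are sharp up to constant factors: we prove bounds for all graphs and construct graphs that attain them for every large $N$.

## 1. Introduction

A cooperator pays a cost that a defector avoids, so selection works against it. In a finite population selection competes with chance, and a sufficiently small cost has almost no effect [1]. Cremer, Reichenbach and Frey [2] called the boundary between these two situations the *edge of neutral evolution*. For the well-mixed prisoner's dilemma with cost $c$, they located it at a population size $N_e\approx2.5/c$ and a mean extinction time $T_e\approx2.5/c$. The fixation probability changes on the same scale. Below the edge, cooperators starting from equal abundance win about half of the time. Far above it they almost always lose.

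Populations are rarely well mixed, but the scale $1/N$ is robust. It holds on every regular graph [3], and mean-field theory predicts it for birth–death updating on uncorrelated networks [4]. Work on extreme structures has concentrated on single mutants. Strong amplifiers and suppressors exist among undirected graphs [5, 6], and for a fixed fitness difference no large undirected graph can hide selection completely [7]. Giakkoupis [5] proved a general bound that allows $c$ to shrink with $N$, but it gives nothing at small $c$ on dense graphs with a few vertices of low degree. The derivative of the fixation probability at $c=0$ can be expressed through meeting times of lineages [8]. That derivative does not by itself locate the edge.

Here we keep the dilemma and the equal abundances of [2], and let offspring spread along an arbitrary connected, undirected, unweighted graph. We ask two questions about the fixation probability. How small a cost can some graph detect? How large a cost can some graph hide?

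We show that the answers are $N^{-2}$ and $(\ln\ln N)^4/(\ln N)^2$, each up to a constant factor. We know of no earlier determination of either extreme. The first is attained by a dense core with a hierarchy of reservoirs. The second is attained by a ladder of layers whose degrees grow geometrically.

## 2. Models and Theory

### 2.1. The evolutionary dynamics

Throughout, $G=(V,E)$ is a connected simple undirected graph with $N\ge2$ vertices and degrees $d_i$. Each vertex carries a cooperator, of fitness $1$, or a defector, of fitness $r=1+c$. An individual reproduces at a rate equal to its fitness, and its offspring replaces a uniformly chosen neighbour. This is the frequency-independent prisoner's dilemma of [2], with the graph governing replacement. Initially each vertex cooperates with probability $1/2$, independently.

We write
$$\pi_i=\frac1{d_i},\qquad \pi(B)=\sum_{i\in B}\pi_i,\qquad Z=\pi(V)\in[1,N],\qquad w_{ij}=\pi_i\pi_j\quad(ij\in E),$$
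and call $\pi(B)$ a *mass* and $w_{ij}$ a *conductance*. Since $2\pi_i\pi_j\le\pi_i^2+\pi_j^2$,
$$\sum_{ij\in E}w_{ij}\le Z/2. \tag{1}$$
The letter $C$ denotes absolute constants that may change from line to line. Unless stated otherwise, $\asymp$ and $\gtrsim$ hide absolute constants.

### 2.2. Locating the edge

Let $P_G(c)$ be the probability that cooperators take over, and let $T$ be the mean time until either type dies out. We have $P_G(0)=1/2$, and $P_G$ is non-increasing (Section 2.4). For $0<\varepsilon<1/2$, define the edge as
$$c_\varepsilon(G)=\inf\{c\ge0:\ P_G(c)\le\varepsilon\}.$$
On regular graphs it is of order $1/N$ [3].

### 2.3. Forward description

Let $M$ be the mass of the defectors, a standard potential for this process [4, 9]. The second bound below is a consequence of Giakkoupis's inequality [5]; we include its short proof.

**Lemma 1.** *For every $G$ and $c\ge0$,*
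$$1-2P_G(c)\le c\,\min\{N^2,T\}, \tag{2}$$
$$P_G(c)\le \exp(-cZ/2r). \tag{3}$$

*Proof.* Consider an edge with a defector at $i$ and a cooperator at $j$. It raises $M$ by $\pi_j$ at rate $r\pi_i$, and lowers $M$ by $\pi_i$ at rate $\pi_j$. Hence $M$ has drift $cD$, where $D$ is the total conductance of such edges. With $I=\mathbb E\int_0^\infty D\,dt$, this gives $1-2P_G(c)=2cI/Z$.

By (1), $I\le TZ/2$. The drift of $M^2$ is at least the sum of $w_{ij}(\pi_i+\pi_j)$ over the same edges, which is at least $2D/N$. Thus $I\le NZ^2/2$, and (2) follows.

By convexity, $r\pi_i(r^{-\pi_j}-1)+\pi_j(r^{\pi_i}-1)\le0$. So $r^{-M}$ is a supermartingale, and
$$P_G(c)\le\prod_i\frac{1+r^{-\pi_i}}2\le\prod_i\Big(1-\frac{c\pi_i}{2r}\Big).\qquad\square$$

### 2.4. Ancestral description

We use the classical duality for biased voter models [10]. For adjacent $j$ and $i$, draw *neutral* arrows from $j$ to $i$ at rate $\pi_j$, and *selective* arrows at rate $c\pi_j$. Both types reproduce along neutral arrows, and only defectors along selective ones. Adding selective arrows can only help defectors, so $P_G$ is non-increasing.

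Following neutral arrows backwards gives a *lineage*: a walk that jumps from $i$ to each neighbour $j$ at rate $\pi_j$. Its total jump rate is at most $Z$. It is reversible, with stationary law $\pi/Z$ and Dirichlet form
$$\mathcal E(\phi)=\sum_{ij\in E}w_{ij}(\phi_i-\phi_j)^2,$$
for the inner product $\langle\phi,\psi\rangle=\sum_i\pi_i\phi_i\psi_i$. We use standard facts about reversible chains [11]. In particular, the mean time to travel between two vertices is at most $Z\sum_e1/w_e$, summed along any path joining them. It is therefore at most $N^4$.

Following all arrows backwards gives the set $A$ of *potential ancestors*. Its particles move as lineages and merge when they meet. In addition, a particle at $i$ places a new particle on each neighbour $j$ at rate $c\pi_j$. A vertex cooperates exactly when all its potential ancestors did. On nonempty sets the process has a unique stationary law $\nu$, and therefore
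$$P_G(c)=\mathbb E_\nu\,2^{-|A|}. \tag{4}$$
Evolution is thus neutral when $A$ is usually a single particle, and Darwinian when $A$ is usually large.

Let $\tau_{ij}$ be the mean meeting time of lineages started at $i$ and $j$, and put $y_i=\nu(i\in A)/\pi_i$. The first inequality below is a form of a known coalescence identity [8, 12].

**Lemma 2.** *For every $G$ and $c\ge0$,*
$$\sum_{ij\in E}w_{ij}(\pi_i+\pi_j)\tau_{ij}\le Z^2/2, \tag{5}$$
$$\mathbb E_\nu|A|-1\le 2c\,\big(\max_i y_i\big)\sum_{ij\in E}w_{ij}\tau_{ij}. \tag{6}$$

*Proof.* At $c=0$, vertices $i$ and $j$ disagree for a total expected time $\tau_{ij}/2$. Integrating the drift of $M^2$ shows that the left side of (5) equals $2(\mathbb EM_\infty^2-\mathbb EM_0^2)\le Z^2/2$.

For (6), start $A$ from $\nu$. Every particle at time $t$ lies on the lineage of an initial particle or of a particle created by branching. The initial lineages eventually merge into one. A branching from $i$ to $j$ contributes no further particle once the lineages leaving $i$ and $j$ at that moment have met. Such branchings occur at mean rate $c\pi_j\nu(i\in A)=cw_{ij}y_i$, and each remains unmerged for a mean time $\tau_{ij}$. Sum over ordered pairs and let $t\to\infty$. $\square$

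## 3. Results

Minima and maxima range over all connected simple undirected graphs with $N$ vertices.

**Theorem 1 (lowest edge).** *For every $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ such that, for all large $N$,*
$$\frac{1-2\varepsilon}{N^2}\le\min_Gc_\varepsilon(G)\le\frac{C_\varepsilon}{N^2}.$$

**Theorem 2 (highest edge).** *Let $\lambda_N=(\ln\ln N)^4/(\ln N)^2$. There is an absolute constant $\gamma>0$ such that, as $N\to\infty$,*
$$\text{(a)}\quad\max_GP_G(1250\,\lambda_N)\to0,\qquad\qquad\text{(b)}\quad\max_GP_G(\gamma\lambda_N)\to\tfrac12 .$$
*Hence $\gamma\lambda_N\le\max_Gc_\varepsilon(G)\le1250\,\lambda_N$ for each $\varepsilon\in(0,1/2)$ and all large $N$.*

### 3.1. A network that detects costs of order $N^{-2}$

The lower bound of Theorem 1 is (2). For the upper bound we show that, for every large integer $m$ and all $N\ge N_0(m)$, some graph satisfies
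$$P_G(m^3/N^2)\le Cm^{-1/48}. \tag{7}$$

The graph has a dense core, where lineages branch often and seldom meet. Reservoirs keep the branches apart after they leave the core. The amplifiers of [5, 6] also combine dense and sparse parts. What we need in addition is a whole range of reservoir sizes, so that lineages stay apart on every time scale from $N$ to $N^3$.

**The graph.** Put $\sigma=m^{1/8}$ and $J=\lceil(\sigma N)^{1/3}\rceil$. For $m\le j\le J$, let
$$n_j=\lceil Nj^{-2}\rceil,\qquad k_j=\lceil Nj^{-7/2}\rceil .$$
The reservoir $U_j$ consists of $n_j$ vertices, split into $k_j$ nonempty disjoint cliques, and a *port* $p_j$ adjacent to all $n_j$ of them. The remaining $n\ge N/2$ vertices form a clique $K$. Join each port $p_j$ to its own vertex $o_j\in K$.

Each small clique has mass exactly $1$. Hence $k_j\le\pi(U_j)\le2k_j$, while $1\le\pi(K)\le2$. Write $g_j=w_{o_jp_j}$. Direct summation gives
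$$g_j\asymp\frac{j^2}{N^2},\quad Z\asymp Nm^{-5/2},\quad \sum_jg_j\asymp\sum_jg_j\pi(U_j)\asymp\frac\sigma N,\quad\sum_j\frac{\pi(U_j)^2}{g_j}\le CN^4m^{-8}. \tag{8}$$
We work on a time window of length $t_*=N^3m^{-21/4}$, and $\|\cdot\|$ denotes the norm of $L^2[0,t_*]$.

**Step 1: returns to the core.** Let $\phi_B$ be the $\pi$-weighted mean of $\phi$ on $B$. Let $\mathcal E_j$ be the part of $\mathcal E(\phi)$ carried by edges at $o_j$ or $p_j$. Jensen's inequality gives
$$(\phi_K-\phi_{o_j})^2\le d_{o_j}\mathcal E_j,\qquad(\phi_{U_j}-\phi_{p_j})^2\le d_{p_j}\mathcal E_j.$$
Also $(\phi_{o_j}-\phi_{p_j})^2\le\mathcal E_j/g_j$, and $1/g_j=d_{o_j}d_{p_j}$. No edge is counted for more than two values of $j$, so
$$\sum_jg_j(\phi_K-\phi_{U_j})^2\le18\,\mathcal E(\phi). \tag{9}$$
With $S(t)=1+\sum_j\min\{tg_j,k_j\}$, it follows that
$$S(t)\,\phi_K^2\le36\big(t\mathcal E(\phi)+\langle\phi,\phi\rangle\big).$$

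Let $f_t(u)$ be the probability that a lineage started at $u$ is in $K$ at time $t$, and let $F(t)=\langle1_K,f_t\rangle\le2$. Take $\phi=f_t$, so that $\phi_K\ge F(t)/2$. The spectral theorem and $(1+x)e^{-2x}\le e^{-x}$ give $t\mathcal E(f_t)+\langle f_t,f_t\rangle\le F(t)$. Hence $F(t)\le144/S(t)$.

To estimate $S$, put $x=(N^3/t)^{2/11}$.

- If $x>J/2$, then $t\le CN^{7/6}$, so $tg_j\le1$ for all $j$. Thus $S(t)\gtrsim1+t\sigma/N$.
- If $m\le x\le J/2$, the terms with $x\le j\le2x$ give $S(t)\gtrsim Nx^{-5/2}$.
- If $x<m$, monotonicity gives $S(t)\gtrsim Nm^{-5/2}$.

Consequently
$$F(t)^2\le C\Big[(1+t\sigma/N)^{-2}+N^{-2}(N^3/t)^{10/11}+m^5N^{-2}\Big].$$
Integrating, with $t_0=N^{13/12}$, we obtain
$$\|F\|^2\le CNm^{-1/8},\qquad\|F1_{[t_0,t_*]}\|^2\le CNm^{-1/4}. \tag{10}$$

**Step 2: branches rarely meet.** Consider two independent lineages, started from uniform vertices of $K$ at any two times in $[0,t_*]$. We claim that they meet by time $t_*$ with probability at most
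$$\eta=Cm^{-1/16}. \tag{11}$$

Since $\pi_v\ge1/n$ on $K$, reversibility shows that such a lineage is at $u$, at age $t$, with probability at most $\pi_uf_t(u)$. In particular it is in $K$ with probability at most $F(t)$.

Inside $K$, a lineage jumps to each other core vertex at rate at least $1/n$. We may therefore give it a rate-one clock, running while it is in $K$, at whose rings it moves to a uniform vertex of $K$. For a start at $u$, the density $h_u(t)$ of the first ring equals the probability of being in $K$ at time $t$ with no ring so far. Thus $h_u\le1$ and $f(u)\le h_u+h_u*F$. Young's inequality and (10) give, for every vertex $u$,
$$\|f(u)\|\le1+\|F\|\le C\sqrt N\,m^{-1/16}. \tag{12}$$

Let $\bar f_j(t)$ be the $\pi$-weighted mean of $f_t$ on $U_j$. Then $\bar f_j=e_j*f(o_j)$, where $e_j$ is the density of the exit time from $U_j$ for a start proportional to $\pi$. Invariance of $\pi$ gives $e_j\le g_j/\pi(U_j)\le g_j$, so $\|e_j\|\le\sqrt{g_j}$. Split $F$ at $t_0$ and apply Young's inequality to each part:
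$$\|\bar f_j\|\le1+2t_0\sqrt{g_j}+\|F1_{[t_0,t_*]}\|\le C\sqrt N\,m^{-1/8}. \tag{13}$$
Here we used $t_0\sqrt{g_j}\le C\sigma^{1/3}N^{5/12}$.

The lineages coincide at the later starting time with probability at most $1/n$. Any other meeting requires one of two events. Either one lineage jumps onto the other at a vertex of $K$, or one enters a reservoir that already contains the other. By Cauchy–Schwarz, the expected numbers of these events are at most
$$2\sum_{u\in K}\sum_{v\sim u}\pi_u^2\pi_v\|f(u)\|\,\|f(v)\|\le Cm^{-1/8}$$
and
$$2\sum_jg_j\pi(U_j)\,\|f(o_j)\|\,\|\bar f_j\|\le Cm^{-1/16},$$
respectively. The first bound uses (12) and $\sum_{v\sim u}\pi_v\le3$ for $u\in K$. The second uses (8), (12) and (13). This proves (11).

**Step 3: there are many branches.** Let $X$ be a stationary lineage, and let $\Theta$ be the time it spends in $K$ during $[0,t_*]$. Then $\mathbb E\Theta=t_*\pi(K)/Z$. The covariance of $1_K(X_0)$ and $1_K(X_t)$ is $(F(t)-\pi(K)^2/Z)/Z\ge0$. By the spectral theorem,
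$$\int_0^\infty\Big(F(t)-\frac{\pi(K)^2}Z\Big)dt=\pi(K)^2R,\qquad R=\sup_{\phi\text{ nonconstant}}\frac{(\phi_K-\phi_V)^2}{\mathcal E(\phi)} .$$
Since $\phi_K-\phi_V=\sum_j\pi(U_j)(\phi_K-\phi_{U_j})/Z$, inequality (9) gives $R\le18Z^{-2}\sum_j\pi(U_j)^2/g_j$. By (8),
$$\frac{\operatorname{Var}\Theta}{(\mathbb E\Theta)^2}\le\frac{2ZR}{t_*}\le Cm^{-1/4}.$$

Put $\Lambda=m^{1/48}$ and choose $c=\Lambda/\mathbb E\Theta$. For large $m$ this is at most $m^3/N^2$.

Start the ancestral process in the distant past from one particle with law $\pi/Z$, and let $X$ be that particle's lineage. On $[0,t_*]$ retain only some of the branchings of $X$: while in $K$, it places a particle on a uniform vertex of $K$ at rate $c$. Choosing its own position counts as an immediate meeting. Follow each new particle along neutral arrows only. All these particles belong to $A$, and until the first meeting they can be coupled with independent lineages.

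In the independent system, the number $\mathcal N$ of branches is Poisson with mean $c\Theta$, given $X$. Hence $\mathbb E\mathcal N=\Lambda$ and $\mathbb E\mathcal N^2\le C\Lambda^2$. Chebyshev's inequality gives $\Pr(\mathcal N<\Lambda/2)\le C/\Lambda$.

By (11), the expected number of pairs of branches that meet is at most $\eta\,\mathbb E\mathcal N^2$. Given $X_s\in K$, the law of $X_s$ is at most twice the uniform law on $K$. Integrating over branching times, the expected number of branches that meet $X$ is at most $2\eta\Lambda$. If there is no meeting, then $|A|\ge\mathcal N$ at time $t_*$. Letting the starting time tend to $-\infty$, we obtain from (4)
$$P_G(c)\le2^{-\Lambda/2}+C/\Lambda+C\eta\Lambda^2\le Cm^{-1/48}.$$
This proves (7) and Theorem 1. $\square$

### 3.2. No network hides a cost of $1250\,\lambda_N$

Let $c=1250\lambda_N$. If $Z>(\ln N)^2$, then (3) gives $P_G(c)\le e^{-cZ/4}\to0$. Assume from now on that $Z\le(\ln N)^2$. All estimates below are uniform in $G$.

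We show that ancestors multiply on the vertices of high degree, where merging is rare. Discounting vertices of low degree is an idea of [7], used there in the forward process at fixed fitness. Here the discount comes from a variational problem.

**Step 1: a test function.** Define the operator $(H\phi)_i=\sum_{j\sim i}\pi_j(r\phi_j-\phi_i)$. It is self-adjoint, with
$$\langle\phi,H\phi\rangle=\sum_{ij\in E}w_{ij}\big[2c\,\phi_i\phi_j-(\phi_i-\phi_j)^2\big].$$
Put $\Delta=5\ln\ln N$ and $\beta=\Delta/\ln N$. Then $c=2\beta^2\Delta^2$ and $\beta\Delta\to0$. Let $B=\{i:d_i\ge\sqrt N\}$ and $\psi_i=(d_i/N)^\beta1_B(i)$. Call an edge *steep* if the degrees of its ends differ by a factor of at least $e^\Delta$. We bound the contributions to $\langle\psi,H\psi\rangle$ of three kinds of edges.

- *Steep edges.* Charge each to its end $i$ of smaller degree, so that $w_{ij}\le e^{-\Delta}\pi_i^2$. Their total conductance is at most $Ze^{-\Delta}$, and they contribute at least $-Ze^{-\Delta}$.
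- *Other edges with an end outside $B$.* At both ends, $\psi^2\le e^{2\beta\Delta}N^{-\beta}\le2e^{-\Delta}$. By (1) they contribute at least $-Ze^{-\Delta}$.
- *The remaining edges.* Here $(\psi_i-\psi_j)^2\le4\sinh^2(\beta\Delta/2)\psi_i\psi_j\le c\,\psi_i\psi_j$. Each contributes at least $cw_{ij}\psi_i\psi_j$.

Note that $Ze^{-\Delta}\le(\ln N)^{-3}=o(c)$.

At least $N/2$ vertices have degree above $N/2Z$. The edges at any vertex have total conductance at least $1/N$, so the edges at these vertices have total conductance at least $1/4$. Those that are not steep have both degrees at least $Ne^{-\Delta}/2Z$. They are therefore of the third kind, with $\psi=1-o(1)$ at both ends. For large $N$ we conclude that
$$\langle\psi,H\psi\rangle\ge c/5. \tag{14}$$

**Step 2: a pointwise inequality.** Put $\delta=c/20Z$. Let $\phi$ maximize $\langle\phi,H\phi\rangle-2\delta\langle\phi,1\rangle$ subject to $0\le\phi\le1_B$. By (14) the maximum is positive, so $U=\{i:\phi_i>0\}$ is nonempty. Decreasing a positive coordinate cannot increase the objective. Hence
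$$(H\phi)_i\ge\delta\qquad(i\in U). \tag{15}$$

**Step 3: the ancestral set is large.** Let $Y=\sum_{i\in A}\phi_i\le|A|$, and set
$$Y_*=\delta\sqrt N/4,\qquad\theta=\delta/8Z.$$
Then $\theta Y_*\ge\sqrt N/(32(\ln N)^{10})$ for large $N$.

Each transition changes $Y$ by at most $1$, and transitions of particles outside $U$ never decrease it. A particle at $i\in U$ acts at total rate at most $2Z$. When $Y\le Y_*$, its contribution to the drift of $Y$ is
$$(H\phi)_i-r\sum_{j\sim i,\ j\in A}\pi_j\phi_j\ \ge\ \delta-\frac{2Y}{\sqrt N}\ \ge\ \frac\delta2 .$$
Let $\mathcal L$ be the generator of $A$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we find
$$\mathcal Le^{-\theta Y}\le-\frac{\theta\delta}4\,|A\cap U|\,e^{-\theta Y}\qquad(Y\le Y_*). \tag{16}$$

Put $\Phi=\max\{e^{-\theta Y},e^{-\theta Y_*}\}$. If $Y\le Y_*-1$, then $\mathcal L\Phi$ obeys the bound (16). Otherwise $\mathcal L\Phi\le2N^2e^{-\theta(Y_*-2)}$, since the total transition rate is at most $2N^2$. The identity $\mathbb E_\nu\mathcal L\Phi=0$ now gives
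$$\nu(0<Y\le Y_*/2)\le\frac{8N^2}{\theta\delta}\,e^{2\theta-\theta Y_*/2}\le e^{-N^{1/3}} .$$

The set $\{Y=0\}$ can be entered only from $\{0<Y\le1\}$. Its stationary entrance rate is thus at most $2N^2e^{-N^{1/3}}$. A visit to it ends when any lineage hits $U$, so its mean length is at most $N^4$. Hence $\nu(Y=0)\le2N^6e^{-N^{1/3}}$. By (4),
$$P_G(c)\le2^{-Y_*/2}+(1+2N^6)e^{-N^{1/3}}\to0 .$$
This proves Theorem 2(a). $\square$

### 3.3. A network that hides a cost of $\gamma\lambda_N$

Section 3.2 shows what a neutral network must prevent: the multiplication of ancestors at high degrees. We build a ladder on which lineages drift towards low degrees just fast enough. At the bottom they merge in a small hypercube.

**The graph.** Put
$$s=\lfloor\tfrac1{20}\log_2\ln N\rfloor,\quad b=2^s,\qquad a=\lfloor\tfrac32\log_2\ln N\rfloor,\quad k=2^a .$$
Thus $b\asymp(\ln N)^{1/20}$ and $k\asymp(\ln N)^{3/2}$. Let $L$ be the largest integer with $k+\sum_{\ell=1}^Lkb^{\ell-1}\le N$, and put $h=2L/s$. Then $L\asymp\ln N/s$, so
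$$h^{-2}\asymp\lambda_N,\qquad b^2\le h .$$

The layers are $V_0=\{0,1\}^a$ and disjoint copies $V_\ell=\{0,1\}^{a+(\ell-1)s}$ for $1\le\ell<L$. A top layer $V_L$ holds all remaining vertices. Write $n_\ell=|V_\ell|$, so that $kb^{L-1}\le n_L\le2kb^L$. The edges are as follows.

- $V_0$ is a hypercube.
- Each vertex of $V_0$ is joined to the identical string in $V_1$.
- For $1\le\ell<L$, vertices of $V_\ell$ and $V_{\ell+1}$ are joined if their first $p_\ell=\lfloor(L-1-\ell)/h\rfloor$ bits agree.

We have $p_\ell\le s/2$ and $p_{L-1}=0$. The top two layers are therefore completely joined, and the graph is connected. Adding a fixed string modulo $2$, truncated to the length of each layer below $V_L$, is an automorphism. So is any permutation of $V_L$. Each layer is thus an orbit.

The degrees in the layers satisfy
$$d_0=a+1,\qquad n_{\ell+1}2^{-p_\ell}\le d_\ell\le2n_{\ell+1}2^{-p_\ell}\ \ (1\le\ell<L),\qquad d_L=n_{L-1}.$$
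The masses $\mu_\ell=n_\ell/d_\ell$ are at most $1$ for $1\le\ell<L$, and $\mu_L\le2b^2$. Hence
$$\sum_{\ell\ge1}\mu_\ell\le2L,\qquad\mu_0=\frac k{a+1}\ge\frac Z2 . \tag{17}$$

Let $\kappa_\ell$ be the total conductance between $V_\ell$ and $V_{\ell+1}$, and put $\omega_\ell=b^{-2}2^{(L-\ell)/h}$. For $1\le\ell<L$ we have $\kappa_\ell\asymp n_\ell/d_{\ell+1}$. This gives
$$\kappa_\ell\asymp\omega_\ell\qquad(1\le\ell\le L-3). \tag{18}$$
The three remaining values are
$$\kappa_0\asymp\frac1{(a+1)\sqrt b},\qquad b^{-3}\lesssim\kappa_{L-2}\lesssim b^{-2},\qquad\kappa_{L-1}\asymp1 .$$
Each is within a factor $Cb^2$ of its $\omega_\ell$. All $\kappa_\ell$ lie between $b^{-3}/C$ and $C$.

**Step 1: ancestors do not accumulate on the ladder.** By symmetry, $y_i$ takes a common value $y_\ell$ on $V_\ell$. In the stationary state each vertex is vacated and filled at equal rates. Ignoring merging can only overestimate the second rate, so
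$$y_i\sum_{j\sim i}w_{ij}\le r\sum_{j\sim i}w_{ij}y_j.$$
Put $\kappa_L=0$ and $v_\ell=\kappa_{\ell-1}+\kappa_\ell$. For $\ell\ge1$ the inequality implies
$$\kappa_{\ell-1}(y_\ell-y_{\ell-1})-\kappa_\ell(y_{\ell+1}-y_\ell)\le c\,v_\ell y_\ell .$$

Let $\chi_\ell=2^{\ell/2h}$ and $y^*=\max_\ell y_\ell/\chi_\ell$. Summing from $\ell$ to $L$ gives
$$\kappa_{\ell-1}(y_\ell-y_{\ell-1})\le c\,y^*\sum_{t\ge\ell}v_t\chi_t\le Cchy^*\omega_\ell\chi_\ell .$$
Indeed, $\omega_t\chi_t$ decreases geometrically with ratio $2^{-1/2h}$. The boundedly many exceptions to (18) cost a factor $Cb^2\le Ch$ each, and so do not change the order of the sum. Dividing by $\kappa_{\ell-1}$ and summing again in the same way,
$$y_\ell-y_0\le Cchy^*\sum_{t=1}^\ell\frac{\omega_t}{\kappa_{t-1}}\chi_t\le C_1ch^2y^*\chi_\ell ,$$
with an absolute constant $C_1$.

Fix $c=1/(2C_1h^2)\asymp\lambda_N$. Then $y^*\le2y_0$. Since $\chi_L=b^{1/4}$ and $y_0\mu_0=\mathbb E_\nu|A\cap V_0|$, we obtain
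$$\max_iy_i\le2b^{1/4}\,\frac{a+1}k\,\mathbb E_\nu|A| . \tag{19}$$

**Step 2: lineages meet quickly.** The layer of a lineage is a reversible birth–death chain. Its mean passage time from $\ell+1$ to $\ell$ is $(\mu_{\ell+1}+\dots+\mu_L)/\kappa_\ell\le CLb^3$. From any start, a lineage therefore reaches $V_0$ by a time $t_1=CL^2b^3$ with probability at least $1/2$.

After a visit to $V_0$, it is in $V_0$ at any fixed later time with probability at least $\mu_0/Z\ge1/2$, by reversibility. So two independent lineages are both in $V_0$ at time $t_1$ with probability at least $1/16$.

Inside $V_0$, their difference flips each bit at rate $2/(a+1)$. By the path bound for this hypercube walk, it reaches zero in mean time at most $a^2k$. Independently of these flips, each lineage leaves $V_0$ at rate $1/d_1\le1/(k\sqrt b)$. Since $a^2=o(\sqrt b)$, they meet within time $2a^2k$ with probability at least $1/2-o(1)$. As $a^2k\le L^2$, repeating the attempt gives
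$$\max_{i,j}\tau_{ij}\le CL^2b^3 .$$

Use this bound for edges between layers, whose total conductance is at most $CL$. For the hypercube edges use (5) and (17). The result is
$$\sum_{ij\in E}w_{ij}\tau_{ij}\le CL^3b^3+(a+1)Z^2\le Cb^3(\ln N)^3 . \tag{20}$$

**Step 3: conclusion.** Inserting (19) and (20) into (6),
$$\frac{\mathbb E_\nu|A|-1}{\mathbb E_\nu|A|}\le Cc\,b^{13/4}\,\frac{a+1}k\,(\ln N)^3\le C(\ln\ln N)^5(\ln N)^{13/80-1/2}\to0 .$$
Thus $\nu(|A|=1)\to1$, and (4) gives $P_G(c)\to1/2$. Since $c\asymp\lambda_N$ and $P_G$ is non-increasing, Theorem 2(b) follows. $\square$

## 4. Discussion

The well-mixed law $N_e\approx2.5/c$ of [2] lies far from both extremes. For a small cost $c$, a suitable graph makes evolution Darwinian at a size of order $c^{-1/2}$, and no graph does so at a smaller order. Another graph keeps evolution neutral up to sizes with
$$\ln N\asymp c^{-1/2}\ln^2(1/c),$$
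and no graph does so beyond this order of $\ln N$. Chance can therefore protect costly cooperation in populations far larger than $1/c$, without any reciprocity between neighbours.

The companion law $T_e\approx2.5/c$ survives as a lower bound. By (2), any graph on which cooperators win with probability at most $\varepsilon$ has mean extinction time at least $(1-2\varepsilon)/c$. A network can reduce the number of individuals that selection needs, but it cannot reduce the order of the time.

Our results have three limits. We located the edge by the fixation probability, and have not shown that the crossover of the extinction time lies at the same place on general graphs. The theorems are asymptotic, with constants that we did not optimize, and the ladder requires extremely large $N$. Finally, they concern birth–death updating with constant fitness on undirected, unweighted graphs. The corresponding extremes for the snowdrift and coordination games of [2], played between neighbours, are not addressed here.
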